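# Concurrent Dirichlet Sampling in Weakly Communicating MDPs: Worst-Case Regret Bounds and the Limit of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that act for $T$ steps, without resets, in one unknown weakly communicating MDP with $S$ states, $A$ actions and known rewards. The agents share their observations after every step. Chen et al. (2022) gave a worst-case total regret bound of $\tilde O(DS\sqrt{AnT})$ for concurrent Dirichlet sampling in MDPs of diameter $D$.

Given an upper bound $H\ge1$ on the span of the optimal bias, our polynomial-time optimistic Dirichlet sampling algorithm has, with high probability, total regret
$$\tilde O\big(\sqrt{HSAnT}+nHS+HS^2A\big).$$
For $H\ge8$, and $S,T$ above a polylogarithmic threshold, every algorithm has worst-case expected regret $\tilde\Omega(\min\{nT,\sqrt{HSAnT}+nHS\})$. Under these conditions the minimax rate is therefore determined whenever $n\ge SA$ or $nT\ge HS^3A$.

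A second algorithm needs no bound on the span. It attains the upper bound with the true span in place of $H$, plus one term that is independent of $n$ and $T$. That term disappears once $n$ is at least $4SA$ times the span.

## 1 Introduction

In concurrent reinforcement learning, several agents learn the same environment and pool what they observe. Posterior sampling is a natural candidate for this setting [11], and Chen et al. [1] gave the first regret bounds for its concurrent form. For infinite-horizon MDPs of diameter $D$, their total Bayesian regret is $\tilde O(DS\sqrt{AnT})$ under a general prior and $\tilde O(D\sqrt{SAnT})$ under a Dirichlet prior. For an optimistic variant with several Dirichlet draws, they state the worst-case bound $\tilde O(DS\sqrt{AnT}+DS^3A^2)$ [1, Theorems B.1 and B.2].

A single optimistic agent does better. Its minimax regret is of order $\sqrt{H^*SAT}$, where $H^*$ is the span of the optimal bias, floored at 1 [4, 7, 8]. The span is at most $D$, and it remains finite in weakly communicating MDPs of infinite diameter.

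This raises two questions. Can a team that uses Dirichlet sampling attain this rate in the worst case? How large can the team be before further agents stop helping?

### 1.1 Our Contributions

First, we prove a high-probability regret bound of $\tilde O(\sqrt{H^*SAnT}+nHS+HS^2A)$ for any known $H\ge H^*$ (Theorem 3.1). The leading term improves on the worst-case bound of [1] by a factor of at least $\sqrt{DS}$. The term linear in $n$ contains no factor $A$. The usual accounting for doubling epochs charges $H$ to every agent at each of $\tilde O(SA)$ policy changes, and so gives $nHSA$.

Second, we remove the knowledge of $H$ (Theorem 4.1). A single agent that adapts to an unknown span must pay a term quadratic in the span [4]. We show that the quadratic term need not be multiplied by $n$, and that a team of $n\ge4H^*SA$ agents avoids it altogether.

Third, we prove that both $\sqrt{HSAnT}$ and $nHS$ are necessary up to logarithms, for $H\ge8$ and polylogarithmically large $S,T$ (Theorem 5.1). The second lower bound holds even when $H$ is much larger than $S$, where the MDP has too few states to count $H$ steps deterministically. We also show that, for $H\le S/2$ and $T\ge S^2A$, algorithms in which all agents follow one deterministic policy pay $\Omega(nHSA)$ (Proposition 5.3). The infinite-horizon algorithms of [1] are of this kind.

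| Result | Agents | Guarantee | Total regret, up to logarithms |
|---|---|---|---|
| [1], Theorem 4.2 | $n$ | Bayesian, Dirichlet prior | $D\sqrt{SAnT}$ |
| [1], Theorem B.2 | $n$ | worst case | $DS\sqrt{AnT}+DS^3A^2$ |
| [9, 10], leading term | $n$ | worst case | $DS\sqrt{AnT}$ |
| [4], $H$ known | 1 | worst case | $\sqrt{H^*SAT}+HS^2A$ |
| [4], span unknown | 1 | worst case | $\sqrt{H^*SAT}+H^{*2}S^3A$ |
| **Theorem 3.1**, $H$ known | $n$ | worst case | $\sqrt{H^*SAnT}+nHS+HS^2A$ |
| **Theorem 4.1**, span unknown | $n$ | worst case | $\sqrt{H^*SAnT}+nH^*S+H^{*2}S^3A$ |

### 1.2 Related Work

**Posterior sampling.** Agrawal and Jia [2] introduced optimistic Dirichlet sampling for communicating MDPs, with worst-case regret $\tilde O(DS\sqrt{AT})$. Tiapkin et al. [3] obtained the optimal episodic rate using an inflated posterior, an optimistic pseudo-state and logarithmically many draws. We borrow these three devices. Goo and Hong [5] proved that plain posterior sampling has the optimal leading Bayesian rate for one agent in time-inhomogeneous episodic MDPs.

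**Average-reward learning.** The diameter-based theory is due to Jaksch et al. [6], and optimal span-based rates were obtained in [7, 8]. The closest result to ours is that of Zamir, Zurek and Chen [4], whose span-based bounds we recover at $n=1$. From [4] we take the use of a clipping level, and its choice from the horizon when the span is unknown. Controlling the variance of the difference between an estimated and the true value function is also an existing technique; see [4, 5].

**Parallel learning.** Agarwal et al. [9] and Tuynman and Ortner [10] analyze parallel versions of UCRL2. In episodic linear MDPs, a common policy suffices for the leading term [13]. Barnea et al. [12] bound the number of phases needed for parallel episodic exploration, using the fact that polynomially many agents can guess only logarithmically many hidden actions in a row. Our lower bound uses the same fact, but the agents are not synchronized by episodes.

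Our algorithms also have precedents in planning for a target gain [14], in accounting for pending observations in batch bandits [15], and in testing candidate regret bounds for model selection [16].

## 2 Problem Formulation

The MDP has $S\ge2$ states and $A\ge2$ actions. For a state-action pair $z=(s,a)$, the reward $r(z)\in[0,1]$ is known and the transition distribution $P_z$ is unknown. We write $P_zf$ and $V_z(f)$ for the mean and variance of a function $f$ under $P_z$.

We assume that the optimality equation
$$\lambda^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}\tag{2.1}$$
has a solution with scalar $\lambda^*$. This holds in every weakly communicating MDP, and $\lambda^*$ is then the optimal gain [17]. Fix a solution with $\min_sh^*(s)=0$, and let $H^*=\max\{1,\max_sh^*(s)\}$.

The agents start from arbitrary states. At step $t$, agent $p$ is in state $s_t^p$ and takes action $a_t^p$. Given the history and the actions, the $n$ transitions are independent. All observations and random draws are shared before the next step. The total regret after $\tau$ steps is
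$$\mathcal R(\tau)=\sum_{t=1}^{\tau}\sum_{p=1}^n\big(\lambda^*-r(s_t^p,a_t^p)\big).$$

The horizon $T$ is known. For a confidence level $\delta\in(0,1)$, let $\Lambda$ be any number with $\Lambda\ge\log(2SAnT/\delta)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(2SAnT/\delta)$.

## 3 Concurrent Dirichlet Sampling with a Known Span Bound

**Posterior Samples:** Let $N_z$ be the number of transitions that the team has observed from $z$, ordered by time and then by agent. Let $\bar N_z$ be the largest power of two not exceeding $N_z$, with $\bar N_z=0$ if $N_z=0$. Let $\bar N_z(y)$ count the transitions to $y$ among the first $\bar N_z$.

Add a pseudo-state $\top$. Initially, and whenever $\bar N_z$ changes, draw independent vectors
$$Q_z^1,\dots,Q_z^\psi\sim\mathrm{Dirichlet}\big((\bar N_z(y)/\kappa)_{y\in\mathcal S},\,1\big)$$
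on $\mathcal S\cup\{\top\}$. Coordinates with parameter zero receive no mass. Here $\kappa=C_1\Lambda$ and $\psi=\lceil C_2\Lambda\rceil$, for sufficiently large absolute constants $C_1,C_2$. In the expression $Q_z^jh$, the function $h$ is extended by $h(\top)=2H$.

**Target Gain:** The team keeps an upper estimate $u$ of $\lambda^*$, a target $g$ slightly below $u$, and a table $q(s,a)$. Throughout, $h(s)=\max_aq(s,a)$ and $\varepsilon=1/(nT)$. To *start a run* means to set
$$q\equiv H,\qquad \gamma=\varepsilon+\frac{u^\circ-u}{8},\qquad g=u-\gamma,$$
where $u^\circ$ is the value of $u$ at the beginning of the current epoch.

**Algorithm 1: Concurrent Dirichlet Sampling with Quotas**

*Data:* $H\ge1$, $T$, $\Lambda$. Initialize $u=1$. For $t=1,\dots,T$:

1. **Epoch.** If $t$ is a power of two, set $u^\circ=u$ and start a run.
2. **Sample.** Redraw the vectors $Q_z^j$ for every pair whose $\bar N_z$ has changed.
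3. **Plan.** While some pair satisfies $q(z)>r(z)-g+\max_jQ_z^jh+\varepsilon$:
   - set $q(z)=r(z)-g+\max_jQ_z^jh$;
   - if now $\min_sh(s)<0$, declare the run *failed*, set $u=g$, and start a run.
4. **Act.** At each state $s$, list the actions in decreasing order of $q(s,\cdot)$. Assign the agents at $s$ down this list, filling a quota of $\max\{1,N_{s,a}\}$ agents for each action $a$. Agents left over after all quotas are filled take any action.

We write $u_t,\gamma_t,q_t,h_t$ for the values used to act at step $t$.

Two features control the cost of a large team. The table only decreases within a run, and there are few runs, so the total movement of $h$ is $\tilde O(HS)$. The quotas prevent the team from committing many agents to a poorly measured action. Because the table is monotone, the cost of diverting those agents can be bounded independently of $A$.

**Theorem 3.1. (Worst-Case Regret Bound with a Known Span Bound)** There is an absolute constant $C_0\ge1$ with the following property. If $H\ge H^*$, then with probability at least $1-\delta$, for every $\tau\le T$, Algorithm 1 satisfies $u_\tau\ge\lambda^*$ and
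$$\max\{\mathcal R(\tau),\ n\tau(u_\tau-\lambda^*)\}\le C_0\Big(\sqrt{H^*SAnT\Lambda^3}+(nHS+HS^2A)\Lambda^3\Big).$$
The same bound holds with $H^*nT$ replaced by $\sum_{t\le\tau}\sum_pV_{s_t^p,a_t^p}(h^*)$. The running time is polynomial in $S,A,H,n,T,\Lambda$.

For $H=D$ and $n\le AT$, each term is at most a term of the worst-case bound in [1], up to logarithms. Section 5 shows that a term linear in $n$ cannot be avoided in general. The proof of Theorem 3.1 is in Appendix A.

## 4 Concurrent Dirichlet Sampling with an Unknown Span

When no span bound is available, small groups of agents test large clipping levels on behalf of the team.

Let $J$ be the largest $j\ge1$ with $2^{j+1}SA\le n$, and let $J=0$ if there is none. For $1\le j\le J$, group $j$ has $n_j=\lfloor n/2^{j+1}\rfloor$ agents. Group 0 has the remaining $n_0\ge n/2$ agents. Put $L=\lceil\log_2(nT)\rceil+1$ and $\Lambda=\log(2SAnTL^2/\delta)$.

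**Algorithm 2: Concurrent Dirichlet Sampling without a Span Bound**

For stages with guesses $\hat H=1,2,4,\dots$, until $T$ steps have elapsed:

1. Set
$$H_0=\max\Big\{\hat H,\frac{\sqrt{SAnT}}{nS+S^2A}\Big\},\qquad H_j=2^jH_0,$$
$$w_j=\frac{C_0}{n_j}\Big(\sqrt{\hat HSAn_jT\Lambda^3}+(n_jH_jS+H_jS^2A)\Lambda^3\Big).$$
2. Each group $j$ starts a fresh copy of Algorithm 1 with inputs $(H_j,T,\Lambda)$, using only its own data from this stage.
3. After $\tau$ steps of the stage, let $u_\tau^j$ be the upper estimate of group $j$, and let $W_\tau^j$ be its cumulative reward per agent. End the stage as soon as $\tau u_\tau^k-W_\tau^j>w_j+w_k$ for some $j,k$.

**Theorem 4.1. (Worst-Case Regret Bound with an Unknown Span)** With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathcal R(T)\le\tilde O\big(\sqrt{H^*SAnT}+nH^*S+H^*S^2A\big)+25H^{*2}S^3A\cdot\mathbf 1\{n<4H^*SA\}.$$

The proof is in Appendix B. Taking $\delta=1/(nT)$ and applying Jensen's inequality gives a Bayesian consequence. Under any prior on weakly communicating MDPs, the Bayesian regret of Algorithm 2 is
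$$\tilde O\Big(\sqrt{\mathbb E[H^*]SAnT}+nS\,\mathbb E[H^*]+S^3A\,\mathbb E[H^{*2}]\Big).$$

## 5 Lower Bounds

Let $\mathcal M(S,A,H)$ be the class of weakly communicating MDPs with at most $S$ states and $A$ actions for which (2.1) has a solution of span at most $H$. Put $\Lambda_0=\log(2SnT)$.

**Theorem 5.1. (Lower Bound for Every Concurrent Algorithm)** There are absolute constants $C,c$ such that the following holds for $H\ge8$ and $\min\{S,T\}\ge C\Lambda_0^5$. For every algorithm, there are a communicating MDP in $\mathcal M(S,A,H)$ and a common initial state for which
$$\mathbb E\,\mathcal R(T)\ge\frac{c}{\Lambda_0^4}\min\big\{nT,\ \sqrt{HSAnT}+nHS\big\}.$$

**Corollary 5.2. (Minimax Per-Agent Regret)** Under the conditions of Theorem 5.1, suppose that $n\ge SA$ or $nT\ge HS^3A$. Then the minimax expected regret per agent over $\mathcal M(S,A,H)$ is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{HSAT/n}+HS\Big\}\Big).$$

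*Proof.* Either condition gives $HS^2A\le\sqrt{HSAnT}+nHS$. Combine Theorem 3.1 for $\delta=1/(2nT)$, the bound $\mathcal R(T)\le nT$, and Theorem 5.1. □

Thus, in this range and for $T\ge HS$, additional agents reduce the per-agent regret until $n$ is of order $AT/(HS)$. Beyond that point they help only by logarithmic factors. In particular, the $n^{-1/2}$ per-agent bounds stated in [1] need a restriction on the team size.

The next result shows that dividing the agents among actions is necessary.

**Proposition 5.3. (Cost of a Common Policy)** Suppose that an algorithm always gives the same action to agents that are in the same state at the same step. Let $H\le S/2$ be a positive integer and let $T\ge S^2A$. Then, for some deterministic MDP in $\mathcal M(S,A,H)$ and a common initial state,
$$\mathbb E\,\mathcal R(T)\ge nH\lfloor S/2\rfloor(A-1)/2.$$

On deterministic MDPs, the variance form of Theorem 3.1 gives $\tilde O(nHS+HS^2A)$. For $n\ge SA$, diversity therefore saves a factor of $A$, up to logarithms. Both lower bounds are proved in Appendix C.

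## 6 Conclusion and Limitations

We have determined the worst-case per-agent regret under a span bound in the range of Corollary 5.2. A gap remains when $n<SA$ and $nT<HS^3A$, where the term $HS^2A$ may dominate.

Our algorithms use several posterior draws and share data at every step. We make no claim about plain Thompson sampling with one draw. The lower bound concerns MDPs of bounded span, and some of its instances have diameter much larger than $H$.

## A Proof of the Known-Span Case

Throughout this appendix, $H\ge H^*$. An index $i=(t,p)$ denotes one step of one agent, with state $s_i$, pair $z_i$ and next state $s_i'$. Fix $\tau\le T$; sums over $i$ range over all $t\le\tau$ and all $p$. Let $N_i$ be the count of $z_i$ before step $t$. Call $i$ *regular* if the agent was assigned within a quota.

### A.1 Useful Lemmas

**Lemma A.1. (Dirichlet Samples)** With probability at least $1-\delta/2$, the following hold at all steps and for all pairs $z$, where $\eta_z=\kappa\Lambda/\max\{1,N_z\}$.

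(a) $\max_jQ_z^jh^*\ge P_zh^*$.

(b) For all $j$ and all $h\in[0,H]^S$,
$$Q_z^jh-P_zh\le C\Big(\sqrt{\eta_zV_z(h^*)}+\sqrt{S\eta_zV_z(h-h^*)}+HS\eta_z\Big).$$

**Lemma A.2. (Runs)** There are always at most $C\Lambda^2$ runs, and
$$\sum_{t<T}\|h_{t+1}-h_t\|_\infty\le CHS\Lambda^2.$$
If Lemma A.1(a) holds, then $u_t\ge\lambda^*$ for all $t$, and
$$\sum_{t\le\tau}\gamma_t\le2+\frac14\sum_{t\le\tau}(u_t-\lambda^*).$$

**Lemma A.3. (Quotas)** At most $CnS\Lambda$ indices are not regular. Moreover,
$$\sum_{i\text{ regular}}\frac1{\max\{1,N_i\}}\le CSA\Lambda,\qquad \sum_i\big(h_t(s_i)-q_t(z_i)\big)\le CnHS\Lambda^3.$$

**Lemma A.4. (Drift and Variance)** Let $F_t:\mathcal S\to[-b,b]$ be determined before the transitions of step $t$. Suppose that $\sum_{t<T}\|F_{t+1}-F_t\|_\infty\le m$ always. Put $d_i=P_{z_i}F_t-F_t(s_i)$ and $\mathcal V=\sum_iV_{z_i}(F_t)$. With probability at least $1-\delta/6$, for every $\tau\le T$,
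$$\sum_id_i\le n(2b+m)+C\big(\sqrt{\mathcal V\Lambda}+b\Lambda\big),\tag{A.1}$$
$$\mathcal V\le Cb\Big(\sum_i\max\{-d_i,0\}+n(b+m)+b\Lambda\Big).\tag{A.2}$$

### A.2 Proof of Lemma (A.1)

*Proof.* For each pair, generate in advance an i.i.d. sequence of next states to be used at successive visits. It suffices to treat each pair and each power of two $\bar N\le nT$, and then take a union bound. When $\bar N=0$, every sample is the point mass at $\top$ and both claims are immediate.

Drop the subscript $z$. Let $\hat P$ be the empirical law of the first $\bar N$ transitions, and let $\alpha=\bar N/\kappa$. Represent a sample as $Q=G/|G|$. Given the data, the variables $G_y\sim\mathrm{Gamma}(\alpha\hat P(y),1)$ and $G_\top\sim\mathrm{Gamma}(1,1)$ are independent, and $|G|$ is their sum.

**Concentration:** We use the test functions $\varphi^*=h^*-Ph^*$, the constant 1, and the $S$ state indicators. For a test function with $|\varphi|\le b$, Bernstein's inequality gives
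$$|\hat P\varphi-P\varphi|\le C\Big(\sqrt{\frac{\Lambda P\varphi^2}{\bar N}}+\frac{b\Lambda}{\bar N}\Big),\qquad |\hat P\varphi^2-P\varphi^2|\le\frac12P\varphi^2+\frac{Cb^2\Lambda}{\bar N}.\tag{A.3}$$

Given the data, the sum $\sum_yG_y\varphi(y)$ has variance $v=\alpha\hat P\varphi^2$. The gamma tail bound [19, Section 2.4] shows that it deviates from its mean by more than $\sqrt{2vx}+bx$ with probability at most $2e^{-x}$. Together with (A.3), this gives
$$\Big|\sum_yG_y\varphi(y)-\alpha P\varphi\Big|\le C\big(\sqrt{\alpha\Lambda P\varphi^2}+b\Lambda\big),\qquad G_\top\le C\Lambda.\tag{A.4}$$
With sufficiently large constants, (A.3) and (A.4) hold for all pairs, levels, samples and test functions with probability at least $1-\delta/4$. The constant in (A.3) does not depend on $C_1$ or $C_2$.

**Proof of part (b):** If $\alpha\le C\Lambda$, the claim follows from $Qh-Ph\le2H$. Otherwise (A.4) with $\varphi=1$ gives $|G|\ge\alpha/2$. Put $f=h-h^*$ and $\varphi=f-Pf$. Since $P\varphi=0$,
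$$|G|(Qh-Ph)=\sum_yG_y\varphi^*(y)+\sum_y\big(G_y-\alpha P(y)\big)\varphi(y)+G_\top(2H-Ph).$$
The first and last terms total at most $C(\sqrt{\alpha\Lambda V(h^*)}+H\Lambda)$. By (A.4) for the indicators and Cauchy–Schwarz, the middle term is at most
$$C\sum_y\big(\sqrt{\alpha\Lambda P(y)}+\Lambda\big)|\varphi(y)|\le C\big(\sqrt{\alpha\Lambda SV(f)}+HS\Lambda\big).$$
Divide by $\alpha/2$ and use $\Lambda/\alpha\le2\eta_z$.

**Proof of part (a):** Condition on data satisfying (A.3). Let $X=\sum_yG_y\varphi^*(y)$, $v=\mathrm{Var}(X)$ and $Y=X-\mathbb EX$. The inequality $Qh^*\ge Ph^*$ holds whenever $X+HG_\top\ge0$. By (A.3),
$$|\mathbb EX|=\alpha|\hat P\varphi^*|\le C\Big(\sqrt{v\Lambda/\kappa}+H\Lambda/\kappa\Big)\le\frac{\sqrt v+H}{24}$$
for $C_1$ large enough.

Suppose first that $v\le H^2$. Chebyshev's inequality gives $\mathbb P(Y\ge-2H)\ge3/4$, and independently $\mathbb P(G_\top\ge3)=e^{-3}$. These two events imply $X+HG_\top\ge0$.

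Now suppose that $v>H^2$. The fourth cumulant of a $\mathrm{Gamma}(a,1)$ variable is $6a$, so
$$\mathbb EY^4=3v^2+6\alpha\hat P(\varphi^*)^4\le3v^2+6H^2v\le9v^2.$$
Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt v/3$. Since $Y$ is centered,
$$\frac{\sqrt v}6\le\mathbb E\max\{Y,0\}\le\frac{\sqrt v}{12}+\sqrt{v\,\mathbb P(Y>\sqrt v/12)}.$$
Hence $Y>\sqrt v/12\ge|\mathbb EX|$ with probability at least $1/144$.

In both cases one draw succeeds with probability at least $1/144$. For $C_2$ large enough, the probability that all $\psi$ draws fail, at some pair and level whose data satisfy (A.3), is at most $\delta/4$. □

### A.3 Proof of Lemma (A.2)

*Proof.* Every update is computed from a function $h\ge0$, so a run with $g\le0$ cannot fail. Thus $0<u\le1$ and $-1\le q\le H$ at all times. Also $h_t\in[0,H]^S$ whenever the agents act.

Each failure multiplies $u^\circ-u+8\varepsilon$ by $9/8$. This quantity starts each epoch at $8\varepsilon$ and stays below $1+8\varepsilon$. There are therefore at most $C\Lambda$ failures per epoch and $C\Lambda^2$ runs in total. Each update lowers an entry of $q$ by more than $\varepsilon$, so a run makes at most $SA(H+1)/\varepsilon$ updates. This also proves the running-time claim of Theorem 3.1.

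Within a run, each coordinate of $h_t$ decreases and remains in $[0,H]$. The run thus contributes at most $HS$ to $\sum_t\|h_{t+1}-h_t\|_\infty$. A change of run contributes at most $H$. This proves the bound on the movement of $h$.

Now assume Lemma A.1(a), and consider a run with $g\le\lambda^*$. Let $q^*(z)=r(z)-\lambda^*+P_zh^*$. Initially $q=H\ge q^*$. If $q\ge q^*$, then $h\ge h^*$, and an updated entry equals
$$r(z)-g+\max_jQ_z^jh\ge r(z)-\lambda^*+P_zh^*=q^*(z).$$
By induction, $h\ge h^*\ge0$ throughout the run, so it does not fail. Every failure therefore has $g>\lambda^*$, and $u$ never falls below $\lambda^*$.

For $t\ge2$, the step $\lfloor t/2\rfloor$ precedes the current epoch. Since $u$ is nonincreasing, $u^\circ\le u_{\lfloor t/2\rfloor}$, and so
$$\gamma_t\le\varepsilon+\frac{u_{\lfloor t/2\rfloor}-\lambda^*}{8}.$$
Each step equals $\lfloor t/2\rfloor$ for at most two values of $t$. Sum over $t$, using $\gamma_1\le\varepsilon+1/8$ and $T\varepsilon\le1$. □

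### A.4 Proof of Lemma (A.3)

*Proof.* Suppose that the quota of a pair is filled and at least one further agent is present at its state. Then its count $N$ is less than $n$ and increases by at least $\max\{1,N\}$. For a fixed pair, this can happen at no more than $2+\log_2n$ steps.

If an agent is left over at $s$, this happens to every pair at $s$. The bound on the number of nonregular indices follows.

A pair with count $N\ge1$ receives $m\le N$ regular agents in a step, and $m/N\le\log_2((N+m)/N)$. A pair with count zero receives one regular agent, once. Telescoping for each pair proves the second claim.

For the third claim, fix a run, a state $s$ and a threshold $\theta\in[-1,H]$. Consider the steps of this run at which some agent at $s$ takes an action $a$ with
$$q_t(s,a)<\theta\le h_t(s).$$
Choose an action $a_\theta$ whose table value is at least $\theta$ at the last of these steps. By monotonicity, its value is at least $\theta$ at all of them. At each such step, $a_\theta$ precedes $a$ in the list, so its quota is filled and a further agent is present. There are therefore at most $2+\log_2n$ such steps, each involving at most $n$ agents.

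Since
$$h_t(s)-q_t(s,a)=\int_{-1}^H\mathbf 1\{q_t(s,a)<\theta\le h_t(s)\}\,d\theta,$$
this run and state contribute at most $n(H+1)(2+\log_2n)$. Sum over the $S$ states and $C\Lambda^2$ runs. □

### A.5 Proof of Lemma (A.4)

*Proof.* Write
$$d_i=\big[P_{z_i}F_t-F_t(s_i')\big]+\big[F_t(s_i')-F_t(s_i)\big].$$
Along the trajectory of each agent, the second bracket telescopes to at most $2b+m$.

In the order $(t,p)$, the first brackets are martingale differences bounded by $2b$, with total conditional variance $\mathcal V$. Apply Freedman's maximal inequality [18], with a union bound over dyadic ranges of $\mathcal V\le b^2nT$. This proves (A.1), simultaneously for all $\tau$, with failure probability at most $\delta/12$.

Next put $\tilde F_t=F_t+b\in[0,2b]$. Then
$$V_{z_i}(F_t)=P_{z_i}\tilde F_t^2-(P_{z_i}\tilde F_t)^2\le P_{z_i}\tilde F_t^2-\tilde F_t(s_i)^2+4b\max\{-d_i,0\}.$$
Apply (A.1) to $\tilde F_t^2$. This function is bounded by $4b^2$, has total movement at most $4bm$, and satisfies $V_z(\tilde F_t^2)\le16b^2V_z(F_t)$. We obtain
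$$\mathcal V\le4b\sum_i\max\{-d_i,0\}+n(8b^2+4bm)+C\big(b\sqrt{\mathcal V\Lambda}+b^2\Lambda\big).$$
Absorbing the square root into the left side proves (A.2). □

### A.6 Proof of Theorem (3.1)

*Proof.* Let $f_t=h_t-h^*$. We work on the event of Lemma A.1 and the events of Lemma A.4 for $f_t$, $h^*$ and $-h^*$. For $f_t$ we take $b=H$ and $m=CHS\Lambda^2$. For $\pm h^*$ we take $b=H^*$ and $m=0$. The intersection has probability at least $1-\delta$, and on it $u_t\ge\lambda^*$.

**Decomposition of the Regret:** Define the nonnegative quantities
$$\Delta_i=\lambda^*+h^*(s_i)-r(z_i)-P_{z_i}h^*,$$
$$e_i=\big(h_t(s_i)-q_t(z_i)\big)+\gamma_t+\varepsilon+\max\Big\{0,\ \max_jQ_{z_i}^jh_t-P_{z_i}h_t\Big\}.$$
The stopping condition of the planning step gives
$$h_t(s_i)\le r(z_i)-u_t+P_{z_i}h_t+e_i.$$
Subtracting the identity that defines $\Delta_i$ yields
$$P_{z_i}f_t-f_t(s_i)\ge(u_t-\lambda^*)+\Delta_i-e_i\ge-e_i.\tag{A.5}$$

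Put
$$E=\sum_ie_i,\qquad Y=\sum_i\big(u_t-\lambda^*+\Delta_i\big),\qquad \Gamma=(nHS+HS^2A)\Lambda^3,$$
and let $\mathcal V^*=\sum_iV_{z_i}(h^*)$ and $\mathcal V^f=\sum_iV_{z_i}(f_t)$. By (A.2) and (A.5),
$$\mathcal V^f\le CH(E+\Gamma).\tag{A.6}$$
By (A.1), (A.5) and (A.6),
$$Y\le E+C\Gamma+C\sqrt{H(E+\Gamma)\Lambda}\le2E+C\Gamma.\tag{A.7}$$

**Bound on $E$:** By Lemma A.3, the terms $h_t(s_i)-q_t(z_i)$ sum to at most $C\Gamma$. By Lemma A.2, the terms $\gamma_t+\varepsilon$ sum to at most $Y/4+3n$.

The last term of $e_i$ is always at most $2H$, so nonregular indices contribute at most $C\Gamma$ to it. Over regular indices, Lemma A.3 gives $\sum_i\eta_{z_i}\le CSA\Lambda^3$. Lemma A.1(b) and Cauchy–Schwarz then give
$$E\le\frac Y4+C\Gamma+C\sqrt{SA\Lambda^3\mathcal V^*}+C\sqrt{S^2A\Lambda^3\mathcal V^f}.$$
By (A.6), the last term is at most $C\sqrt{\Gamma(E+\Gamma)}\le E/4+C\Gamma$. By (A.7), $Y/4\le E/2+C\Gamma$. Rearranging, and using (A.7) once more,
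$$E+Y\le C\big(\sqrt{SA\Lambda^3\mathcal V^*}+\Gamma\big).\tag{A.8}$$

**Bound on the Regret:** Since $u_t$ is nonincreasing, $n\tau(u_\tau-\lambda^*)\le Y$. Applying (A.1) to $h^*$,
$$\mathcal R(\tau)=\sum_i\Delta_i+\sum_i\big(P_{z_i}h^*-h^*(s_i)\big)\le Y+2nH^*+C\big(\sqrt{\mathcal V^*\Lambda}+H^*\Lambda\big).$$
With (A.8), this proves the variance form of the theorem.

Finally, the drift of $-h^*$ at index $i$ is $\Delta_i+r(z_i)-\lambda^*\ge-1$. So (A.2) gives
$$\mathcal V^*\le CH^*(nT+nH^*+H^*\Lambda).$$
Substitute this bound and use $\sqrt{nSA}\le n+SA$. All terms other than $\sqrt{H^*SAnT\Lambda^3}$ are then at most $C\Gamma$. □

## B Proof of the Unknown-Span Case

### B.1 Proof of Theorem (4.1)

*Proof.* The test cannot end a stage with $\hat H\ge T$, because then $w_j\ge T$. So there are at most $L$ stages, each with at most $L$ groups.

Apply Theorem 3.1, with confidence $\delta/L^2$ and conditionally on the start of each stage, to every group with $H_j\ge H^*$. All these conclusions hold together with probability at least $1-\delta$. We work on that event.

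If $\hat H\ge H^*$, the theorem applies to every group and gives
$$\tau u_\tau^k-W_\tau^j=\tau(u_\tau^k-\lambda^*)+(\tau\lambda^*-W_\tau^j)\le w_k+w_j.$$
Such a stage is never ended by the test. Hence $\hat H\le2H^*$ in every stage.

**Case 1: some stage has $H_J<H^*$.** The definition of $J$ gives $2^J>n/(4SA)$. Since $H^*>H_J\ge2^J$, we have $n<4H^*SA$. Moreover,
$$2^J\ge\max\Big\{1,\frac n{4SA}\Big\}\ge\frac{n+SA}{5SA},\qquad\text{so}\qquad H^*>2^JH_0\ge\frac{\sqrt{SAnT}}{5S^2A}.$$
Thus $\mathcal R(T)\le nT\le25H^{*2}S^3A$.

**Case 2: every stage has $H_J\ge H^*$.** Fix a stage, and let $k$ be the least index with $H_k\ge H^*$. Then $u_\tau^k\ge\lambda^*$. As long as the test has not ended the stage, the regret per agent in group $j$ is at most $w_j+w_k$. The final step adds at most one per agent. The regret of the stage is therefore at most
$$\sum_jn_jw_j+nw_k+n.$$

For $j\ge1$ we have $n_j\ge SA$ and $n_jH_j\le nH_0$. Consequently, for every $j\ge0$,
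$$n_jw_j\le C\Lambda^3\Big(\sqrt{\hat HSAnT}+H_0(nS+S^2A)\Big)\le C\Lambda^3\Big(\sqrt{H^*SAnT}+nH^*S+H^*S^2A\Big).$$

If $k=0$, then $nw_k\le2n_0w_0$. If $k\ge1$, then $2^k\hat H\le H_k<2H^*$, and $n_k\ge\max\{SA,\,n/2^{k+2}\}$. Hence
$$nw_k\le C\Lambda^3\Big(\sqrt{2^k\hat HSAnT}+nH_kS\Big)\le C\Lambda^3\Big(\sqrt{H^*SAnT}+nH^*S\Big).$$
Summing over groups and stages completes the proof. □

## C Proof of the Lower Bounds

In each construction all agents start in the same state. Where only two actions are described, the others duplicate one of them.

### C.1 Useful Lemmas

**Lemma C.1. (Cost of Advancing the Frontier)** Under the conditions of Theorem 5.1, every algorithm has expected regret at least $cn\min\{T,HS\}/\Lambda_0^4$ on some communicating MDP in $\mathcal M(S,A,H)$.

**Lemma C.2. (Cost of Estimation)** Under the same conditions, every algorithm has expected regret at least $c\min\{nT,\sqrt{HSAnT}\}/\log^2S$ on some communicating MDP in $\mathcal M(S,A,H)$.

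### C.2 Proof of Lemma (C.1)

The construction is a sequence of gates, each of which reveals its correct action only after a delay. No agent can guess many gates in a row, so the team discovers gates more slowly than an informed agent would pass them. Every agent must spend the difference on wrong attempts.

*Proof.* Set
$$b=\lceil\log_2(8nS)\rceil+1,\qquad \xi=\frac1{6(b+1)},\qquad w=\lceil C'\Lambda_0^3\rceil,\qquad J=\Big\lfloor\frac S{3w+1}\Big\rfloor,$$
$$\ell=\max\Big\{w,\min\Big\{H,\frac T{7b^2}\Big\}\Big\},\qquad \beta=\min\{1,H/\ell\},$$
where $C'$ is a large absolute constant. Note that $b\ge5$. If the constant in Theorem 5.1 is large enough, then $J\ge14b^2$ and $T\ge7b^2\ell$.

**Construction:** A *corridor* is a line of $w$ states. At each step, an agent in a corridor advances with probability $w/\ell$, regardless of its action, and otherwise stays. The mean traversal time is $\ell$.

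Arrange $J$ gates in a ring. Gate $j$ has an entrance, two choice corridors, a penalty corridor, and a hidden uniform bit. The bits are independent. At the entrance, the action selects a choice corridor, which the agent enters in one step.

The choice corridor that matches the bit leads to the next entrance. The other leads to the penalty corridor, which returns to the entrance of gate $j$. The reward is $1-\beta$ in penalty corridors and 1 elsewhere. All agents start at entrance 1.

This MDP is communicating, and $\lambda^*=1$. A solution of (2.1) takes the value 0 at entrances and in matching corridors, and $-\beta\ell$ in the other choice corridors. In a penalty corridor it equals minus the expected remaining loss. Its span is $\beta\ell\le H$.

**Two Likely Events:** A *trial* is the passage from an entrance through a choice corridor. A *segment* is a trial or a traversal of a penalty corridor. We measure elapsed time from zero, and let the agents act arbitrarily after the horizon.

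Corridor traversal times are sums of $w$ independent geometric variables. Since $\xi^2w$ is a large multiple of $\Lambda_0$, Chernoff's bound and a union bound give the following with probability at least $7/8$:

(i) Each of the first $T$ segments of every agent lasts between $\ell^-=(1-\xi)\ell$ and $\ell^+=(1+\xi)\ell$.

Let $\sigma_j$ be the first time that any trial of gate $j$ ends. Call a trial of gate $j$ *blind* if it starts before $\sigma_j$. Given the history at the start of a blind trial, the bit is uniform, so the trial succeeds with probability $1/2$. Its outcome is observed before the same agent starts another trial. Since $nJ2^{1-b}\le1/8$, the following also holds with probability at least $7/8$:

(ii) No agent has its first trials at $b-1$ consecutive gates all blind and successful.

**Speed of the Frontier:** Assume (i) and (ii), and consider times up to $T$. An agent reaches gate $j+1$ only by finishing a trial of gate $j$, so $\sigma_{j+1}\ge\sigma_j+\ell^-$. We claim that, whenever $\sigma_{j+b}\le T$,
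$$\sigma_{j+b}\ge\sigma_j+(b+1)\ell^-.\tag{C.1}$$

Suppose that an agent finishes a trial of gate $j+b$ earlier than this. It first reached gate $j+1$ no earlier than $\sigma_j$, so it has since completed at most $b$ segments. These must be one trial at each of the gates $j+1,\dots,j+b$, and the first $b-1$ must be successful. Its trial at gate $j+k$ began before
$$\sigma_j+(b+1)\ell^--(b-k+1)\ell^-=\sigma_j+k\ell^-\le\sigma_{j+k}.$$
All these trials were therefore blind, contradicting (ii).

**Bound on the Regret:** Let $t=\min\{T,\lfloor J\ell^-\rfloor\}$, so that $t\ge7b^2\ell$. By time $t$, an agent has completed at most $J$ trials. Its successful trials are therefore at gates $1,\dots,k$ for some $k\le J$. Iterating (C.1) gives
$$k\le\frac{bt}{(b+1)\ell^-}+b.$$

The agent has completed at least $t/\ell^+-1$ segments, and every unsuccessful trial is followed by a penalty. Also,
$$\frac1{1+\xi}-\frac b{(b+1)(1-\xi)}\ge\frac1{b+1}-3\xi=\frac1{2(b+1)}.$$
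The number of penalties it has completed is thus at least
$$\frac12\Big(\frac t{2(b+1)\ell}-b-2\Big)\ge\frac t{8(b+1)\ell},$$
where we used $7b^2\ge4(b+1)(b+2)$.

Each penalty costs at least $\beta\ell^-$, and the regret of every step is nonnegative. Since (i) and (ii) hold together with probability at least $3/4$, the expected regret averaged over the bits is at least $cn\beta t/b$.

If $H\le w$, then $\ell=w$ and $\beta t\ge\min\{HT/w,\ HJ/2\}$. If $H>w$, then $\beta=1$ and $t\ge\min\{T,\ HJ/2\}$, because $J\ge14b^2$. In both cases $\beta t\ge c\min\{T,HS\}/w$. Since $bw\le C\Lambda_0^4$, some choice of the bits gives the claim. □

### C.3 Proof of Lemma (C.2)

*Proof.* We adapt the construction of Jaksch et al. [6]. Take a deterministic binary tree of depth $d=\lfloor\log_2S\rfloor-1$, together with one *good* state. Internal nodes have reward $1/2$, leaves have reward 0, and the good state has reward 1. The agents start at the root.

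Put $p=2/H\le1/4$. In the null model, every action at a leaf moves to the good state with probability $p$ and otherwise stays. The good state moves to the root with probability $p$ and otherwise stays. There are $K=2^dA\ge SA/4$ pairs at leaves. In model $z$, the probability for the single pair $z$ is raised to $p(1+\rho)$, where $\rho\in(0,1]$.

Let $\ell=d+\frac1{p(1+\rho)}+\frac1p$ and $k=2(pd+2)$. The optimal gain of model $z$ is $1/2+x$, where
$$\frac\rho{2k}\le x=\frac\rho{2p(1+\rho)\ell}\le\frac1{4p\ell}.$$
A solution of (2.1) equals $(1/2-x)/p$ at the good state. At depth $i$ it equals $ix$ on the path to $z$, and $-2x/p-(d-i)x$ off that path. Its span is at most $5/(4p)\le H$.

Let $h_0$ equal $1/(2p)$ at the good state and zero elsewhere. In model $z$,
$$r(s,a)=\frac12+h_0(s)-P_{s,a}h_0+\frac\rho2\mathbf 1\{(s,a)=z\}.$$
Summing along the trajectories, and using $h_0(\text{root})=0$ and $h_0\ge0$, gives
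$$\mathbb E_z\mathcal R(T)\ge\frac\rho2\Big(\frac{nT}k-\mathbb E_zN_z\Big),$$
where $N_z$ is the final count of $z$.

The relative entropy from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(p(1+\rho))$ is at most $2p\rho^2$. By the chain rule over all transitions and Pinsker's inequality,
$$\mathbb E_zN_z\le\mathbb E_0N_z+nT\rho\sqrt{p\,\mathbb E_0N_z}.$$
The average of the right side over $z$ is at most $nT/K+nT\rho\sqrt{pnT/K}$.

The assumption on $S$ ensures $K\ge4k$. Choose
$$\rho=\min\Big\{1,\frac1{4k}\sqrt{\frac K{pnT}}\Big\}.$$
The average of $\mathbb E_zN_z$ is then at most $nT/(2k)$, so some model has expected regret at least $\rho nT/(4k)$. Since $k\le C\log S$, the claim follows. □

### C.4 Proof of Theorem (5.1)

*Proof.* Take the larger of the bounds in Lemmas C.1 and C.2, and use
$$\min\{nT,\ x+y\}\le\min\{nT,x\}+\min\{nT,y\}.\qquad\square$$

### C.5 Proof of Proposition (5.3)

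*Proof.* Arrange $J=\lfloor S/2\rfloor$ states of reward 1 in a ring. At each of them, one independently and uniformly chosen action advances along the ring. Every other action enters a common path of $H$ states of reward 0, which leads back to ring state 1. The optimal gain is 1 and the bias span is $H$.

Start all agents at ring state 1. They follow identical trajectories, since the MDP is deterministic and they always receive the same action.

Let $Y$ be the number of failed attempts before the ring is first completed, possibly infinite. Let $Y_j$ be the number of distinct wrong actions tried at ring state $j$ before its correct action. Set $Y_j=A-1$ if the correct action is never tried.

Condition on the algorithm's randomness and on the other hidden actions. The order in which new actions are tried at $j$, until one succeeds, does not depend on the hidden action there. Hence $\mathbb EY_j\ge(A-1)/2$. Also $\min\{Y,JA\}\ge\sum_jY_j$.

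A failed attempt takes at most $J+H\le S$ steps and costs each agent $H$. The first $\min\{Y,JA\}$ failed attempts are therefore complete within $S^2A\le T$ steps. Averaged over the hidden actions, the expected regret is at least $nHJ(A-1)/2$. □
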